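\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathsf{j}}
\begin{document}

\title{A short proof of the central strip approximation theorem for linear time-periodic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vernerey, Riedinger, Iannelli and Daafouz reduce the identification of a continuous-time linear time-periodic (LTP) system of known period to a finite-dimensional minimax problem. Their main theorem states that, for noise-free data, the normalized residual of this problem can be made arbitrarily small by raising the truncation order. We prove this theorem by integrating the state equation over one period and applying the Cauchy--Schwarz inequality. The proof needs square-integrable rather than bounded coefficients, and its explicit bound is independent of the trajectory and of the observation times. It also avoids an operator-norm convergence statement which the original proof uses and which fails for coefficients with jumps. For sampled data of full rank, we deduce bounds on the coefficient error. An example shows that the sample-wise bounds valid for the minimax estimator do not extend to ordinary least squares, for which we prove a mean-square version.
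\end{abstract}

\section{Introduction}

Linear time-periodic (LTP) models describe rotating machines, power converters and, more generally, small deviations from a periodic motion \cite{bittanti}. They are often identified through an auxiliary time-invariant model, for instance by subspace methods in the time or frequency domain \cite{verhaegen,uyanik,yin}.

In continuous time, Vernerey, Riedinger, Iannelli and Daafouz \cite{vrid} start from the infinite-dimensional harmonic model of \cite{blin}. They keep one block row of it, the central strip, and fit finitely many Fourier coefficients of the state and input matrices. Their main theorem \cite[Thm.~4]{vrid} states that the normalized residual of this fit is arbitrarily small for a suitable truncation order. Its proof, the only one we know of, passes through the harmonic model, the norm formula for block Toeplitz operators, almost everywhere convergence of Fourier series, and the claim that the Fourier sums of an $L^\infty$ function converge in $L^\infty$ \cite[Thm.~2]{vrid}. This last claim fails for a square wave, so the argument does not cover all the systems in the statement.

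We show that the theorem nevertheless holds in full and needs none of these ingredients. The residual of the truncated true model is the mean, over one period, of the discarded Fourier tail times the measured signal. By the Cauchy--Schwarz inequality, the normalized residual is at most the $L^2$ norm of that tail. For noise-free data and $L^2$ coefficients, this gives one truncation order for all trajectories and all sets of observation times.

The tools are classical. Integrating the state equation to obtain a regression free of derivatives goes back at least to Shinbrot \cite{shinbrot}. The sliding-window form appears in \cite[eq.~(11)]{parikh}, and modulating functions are combined with Fourier expansions of time-varying parameters in \cite{ungarala}. The comparison of the minimizer with the truncated true model is kept from \cite{vrid}. An $L^2$ comparison of the same kind is used for polynomial surrogate models in \cite[Prop.~3.7]{russo}. Our contribution is to estimate the central strip directly, which removes the operator approximation step.

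Sections II and III fix the definitions and the problem. Section IV-A contains the whole proof of the main theorem, and Section IV-B derives its consequences for sampled data. Section V gives two examples. The second shows that the sample-wise estimates stated for the pseudo-inverse solution in \cite[Thm.~5]{vrid} are false in general. We therefore prove them for the minimax solution, and in mean square for the pseudo-inverse solution.

{\bf Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $^*$ and $^\dag$ denote the conjugate transpose and the pseudo-inverse. Given $T>0$, we put $\omega:=2\pi/T$, $W_t:=[t-T,t]$ and
$$\|f\|_{L^2(W_t)}^2:=\frac1T\int_{W_t}\|f(\tau)\|_F^2\,d\tau .$$
Statements and equations of \cite{vrid} are numbered as in its arXiv version.

\section{Preliminaries on sliding phasors}

The $k$-th phasor of a locally square-integrable vector or matrix function $f$ is
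\begin{equation}
F_k(t):=\frac1T\int_{W_t}f(\tau)e^{-\jj\omega k\tau}d\tau,\qquad k\in\mathbb Z. \label{phasor}
\end{equation}
It does not depend on $t$ when $f$ is $T$-periodic. The only fact from Fourier analysis needed for the main theorem is Parseval's identity
\begin{equation}
\sum_{k\in\mathbb Z}\|F_k(t)\|_F^2=\|f\|_{L^2(W_t)}^2. \label{parseval}
\end{equation}
If $x$ is locally absolutely continuous, with phasors $X_k$, the fundamental theorem of calculus gives, at every $t$,
\begin{equation}
\dot X_0(t)=\frac{x(t)-x(t-T)}{T}=\frac1T\int_{W_t}\dot x(\tau)\,d\tau. \label{ftc}
\end{equation}

\section{Problem formulation}

Consider the LTP system
\begin{equation}
\dot x=A(t)x+B(t)u=G(t)z, \label{ltp}
\end{equation}
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $G:=[A\ B]$, and $z:=(x,u)$ is a column vector. The phasors of $G$ and $z$ are written $G_k=[A_k\ B_k]$ and $Z_k=(X_k,U_k)$. The normalization used in \cite{vrid} is
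$$M(t):=\|(X(t),U(t))\|_{\ell^2}=\|z\|_{L^2(W_t)},$$
where the equality is \eqref{parseval}.

\begin{assumption}\label{ass}
The period $T$ is known, and $A$, $B$ are real, $T$-periodic and square-integrable on $[0,T]$. On an interval $D$, the input $u$ is in $L^2_{loc}$, the state $x$ is locally absolutely continuous, and \eqref{ltp} holds almost everywhere. The set $I$ of observation times is nonempty, with $W_t\subset D$ and $M(t)>0$ for all $t\in I$. The data are noise-free, with phasors given exactly by \eqref{phasor}.
\end{assumption}

This includes the $L^\infty$ coefficients of \cite{vrid}. The set $I$ may be an interval or a discrete set, bounded or not. The condition $M(t)>0$ only discards windows on which the signal vanishes and the normalized residual reads $0/0$.

For a truncation order $p\ge0$, put $r:=(n+m)(2p+1)$ and
$$y(t):=\frac{\dot X_0(t)}{M(t)},\qquad
\phi(t):=\frac{(Z_{-p}(t),\dots,Z_p(t))}{M(t)}\in\mathbb C^r .$$
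A candidate model is a matrix $\Theta=[\Theta_p,\dots,\Theta_{-p}]\in\mathbb C^{n\times r}$, whose block $\Theta_k$ estimates $[A_k\ B_k]$. The truncated true model is $\Theta^\circ:=[G_p,\dots,G_{-p}]$.

\begin{problem}\label{prob}
Minimize over $\Theta\in\mathbb C^{n\times r}$ the normalized central strip residual
\begin{align*}
J(\Theta)&:=\sup_{t\in I}\|y(t)-\Theta\phi(t)\|\\
&\phantom{:}=\sup_{t\in I}\frac{\|\dot X_0(t)-\sum_{|k|\le p}\Theta_kZ_{-k}(t)\|}{\|(X(t),U(t))\|_{\ell^2}} .
\end{align*}
\end{problem}

This is problem (12) of \cite{vrid}, whose cost is $J^2$. Theorem~4 of \cite{vrid} asserts that, given $u\in L^2_{loc}$ and $\epsilon>0$, some order $p$ yields a minimizer with $J\le2\epsilon$, both on an interval and on its discrete subsets.

\section{Main results}

\subsection{The central strip approximation theorem}

Let $G|_p(t):=\sum_{|k|\le p}G_ke^{\jj\omega kt}$ and
\begin{equation}
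\delta_p:=\|G-G|_p\|_{L^2(W_t)}=\Big(\sum_{|k|>p}\|G_k\|_F^2\Big)^{1/2}. \label{tail}
\end{equation}
The equality is \eqref{parseval}. Thus $\delta_p$ does not depend on $t$, and $\delta_p\to0$ because $\delta_p^2$ is the tail of a convergent series.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, Problem~\ref{prob} has a minimizer for every $p\ge0$, and every minimizer $\tilde\Theta$ satisfies
\begin{equation}
J(\tilde\Theta)\le J(\Theta^\circ)\le\delta_p. \label{bound}
\end{equation}
In particular, for each $\epsilon>0$ there is an order $p_0$, depending only on $A$, $B$ and $\epsilon$, such that $J(\tilde\Theta)\le2\epsilon$ for all $p\ge p_0$, all trajectories and all sets $I$.
\end{theorem}

\begin{proof}
By \eqref{ftc} and \eqref{ltp}, $\dot X_0(t)$ is the mean of $Gz$ on $W_t$. By \eqref{phasor}, the finite sum $\sum_{|k|\le p}G_kZ_{-k}(t)$ is the mean of $G|_p\,z$. Hence
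\begin{equation}
\dot X_0(t)-\sum_{|k|\le p}G_kZ_{-k}(t)=\frac1T\int_{W_t}(G-G|_p)z\,d\tau. \label{key}
\end{equation}
By the Cauchy--Schwarz inequality, the right-hand side has norm at most $\delta_pM(t)$. So $J(\Theta^\circ)\le\delta_p$, and a minimizer does at least as well as $\Theta^\circ$.

For existence, note that $\|\phi(t)\|\le1$ by \eqref{parseval}, so $y$ is bounded on $I$ by the estimate just proved. Problem~\ref{prob} thus asks for a point nearest to $y$ in the subspace $\{\Theta\phi:\Theta\in\mathbb C^{n\times r}\}$ of the bounded functions on $I$ with the supremum norm. Such a point exists because this subspace is finite-dimensional.
\end{proof}

This completes the proof of \cite[Thm.~4]{vrid}.

\begin{remark}
The identified matrices $[\tilde A(t)\ \tilde B(t)]:=\sum_{|k|\le p}\tilde\Theta_ke^{\jj\omega kt}$ can be taken real. Indeed, $z$ is real, so replacing this trigonometric polynomial by its real part replaces each residual by its real part. Also, letting $p\to\infty$ in \eqref{key} gives the central strip equation $\dot X_0=\sum_{k\in\mathbb Z}G_kZ_{-k}$ of \cite[Thm.~3]{vrid}, which is here a consequence of the proof.
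\end{remark}

\begin{remark}
The route of \cite{vrid} is to bound the truncation error in all rows of the harmonic model and then to select the central one. These errors are the phasors of $(G-G|_p)z$. By \eqref{parseval}, the intermediate estimate \cite[Cor.~1, eq.~(10)]{vrid} therefore reads
\begin{equation}
\|(G-G|_p)z\|_{L^2(W_t)}\le2\epsilon M(t),\qquad t\in I. \label{allrows}
\end{equation}
Bounding the $L^2$ norm of this product for arbitrary $z\in L^2$ requires the $L^\infty$ norm of $G-G|_p$, which need not tend to zero. Bounding its mean requires only the $L^2$ norm.
\end{remark}

\subsection{Error bounds for sampled data}

Let $I=\{t_1,\dots,t_L\}$ and
$$Y:=[y(t_1),\dots,y(t_L)],\qquad \Phi:=[\phi(t_1),\dots,\phi(t_L)].$$
For a set $S$ of $r$ column indices, $\Phi_S$ denotes the corresponding square submatrix. Let $\mathcal S$ be the family of those $S$ for which $\Phi_S$ is invertible. It is nonempty exactly when $\operatorname{rank}\Phi=r$, which is the informativity condition of \cite{vrid}.

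We state the bounds in terms of $\eta:=J(\Theta^\circ)$. Theorem~\ref{main} gives $\eta\le\delta_p$. By \eqref{key}, one also has $\eta\le2\epsilon$ whenever \eqref{allrows} holds, which is the hypothesis used in \cite{vrid}.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, every minimizer $\tilde\Theta$ of Problem~\ref{prob} satisfies
\begin{align}
\|(\tilde\Theta-\Theta^\circ)\phi(t)\|&\le2\eta, && t\in I, \label{pointwise}\\
\|\tilde\Theta-\Theta^\circ\|&\le2\eta\sqrt r\,\|\Phi_S^{-1}\|, && S\in\mathcal S. \label{coef}
\end{align}
\end{corollary}

\begin{proof}
The left-hand side of \eqref{pointwise} is at most $J(\tilde\Theta)+J(\Theta^\circ)\le2\eta$. Hence $\|(\tilde\Theta-\Theta^\circ)\Phi_S\|_F\le2\eta\sqrt r$, and multiplying on the right by $\Phi_S^{-1}$ gives \eqref{coef}.
\end{proof}

For $\eta\le2\epsilon$, these are the estimates of \cite[Thm.~5 and Cor.~2]{vrid}, obtained by essentially the same argument, with the factor $r$ improved to $\sqrt r$. In \cite{vrid}, however, they are stated for $\hat\Theta:=Y\Phi^\dag$, which minimizes the sum of the squared residuals and not their maximum. For that estimator the following holds.

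\begin{proposition}\label{ls}
Suppose that Assumption~\ref{ass} holds and $\operatorname{rank}\Phi=r$. Then $\hat\Theta$ is the unique minimizer of $\|Y-\Theta\Phi\|_F$, and
\begin{equation}
\frac1L\|Y-\hat\Theta\Phi\|_F^2+\frac1L\|(\hat\Theta-\Theta^\circ)\Phi\|_F^2\le\eta^2. \label{ms}
\end{equation}
Moreover, for at least one $S\in\mathcal S$,
\begin{equation}
\|\hat\Theta-\Theta^\circ\|\le\eta\sqrt r\,\|\Phi_S^{-1}\|. \label{coefls}
\end{equation}
\end{proposition}

\begin{proof}
Since $\Phi^\dag=\Phi^*(\Phi\Phi^*)^{-1}$, we have $(Y-\hat\Theta\Phi)\Phi^*=0$. Therefore, for every $\Theta$,
$$\|Y-\Theta\Phi\|_F^2=\|Y-\hat\Theta\Phi\|_F^2+\|(\hat\Theta-\Theta)\Phi\|_F^2.$$
This proves the first claim. Taking $\Theta=\Theta^\circ$ gives \eqref{ms}, because each column of $E:=Y-\Theta^\circ\Phi$ has norm at most $\eta$.

For \eqref{coefls} we use Jacobi's formula \cite{jacobi} (see also \cite{chan}):
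\begin{equation}
E\Phi^\dag=\sum_{S\in\mathcal S}\frac{|\det\Phi_S|^2}{\det(\Phi\Phi^*)}\,E_S\Phi_S^{-1}. \label{jac}
\end{equation}
To verify it, let $v$ be a row of $E$, and let $\Phi^{(i)}$ be $\Phi$ with its $i$-th row replaced by $v$. Cramer's rule and the Cauchy--Binet formula give
\begin{align*}
\det(\Phi\Phi^*)\,(v\Phi^\dag)_i&=\det(\Phi^{(i)}\Phi^*)\\
&=\sum_{S\in\mathcal S}\det\Phi^{(i)}_S\;\overline{\det\Phi_S}\\
&=\sum_{S\in\mathcal S}|\det\Phi_S|^2\,(v_S\Phi_S^{-1})_i .
\end{align*}
The weights in \eqref{jac} sum to one, again by Cauchy--Binet. So $\hat\Theta-\Theta^\circ=E\Phi^\dag$ has norm at most $\|E_S\Phi_S^{-1}\|$ for some $S\in\mathcal S$, and $\|E_S\|\le\eta\sqrt r$.
\end{proof}

Thus, when $\eta\le2\epsilon$, the coefficient bound of \cite[Cor.~2]{vrid} holds for $\hat\Theta$ with a suitable invertible submatrix. We do not claim it for every such submatrix.

\section{Illustrative examples}

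\subsection{An unbounded coefficient}

The infinite phasor-order example of \cite[Sec.~V-B]{vrid} has the entry
$$a_{21}(t)=-1+\frac2\pi\sum_{k\ge1}\frac{(-1)^k}{k}\sin\Big(\omega kt+\frac\pi4\Big).$$
Expanding the sine writes $a_{21}$ as a bounded sawtooth plus $-\frac{\sqrt2}{\pi}\log|2\cos(\omega t/2)|$. Hence $A\notin L^\infty$, and the example lies outside the hypotheses of \cite[Thm.~4]{vrid}. All its phasors are $O(1/|k|)$, so Theorem~\ref{main} applies, with $\delta_p=O(p^{-1/2})$.

\subsection{A square wave}

Let $T=1$, and let $b$ be the periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Because of the jump at $\frac12$, every continuous function is at $L^\infty$ distance at least $1$ from $b$. In particular, the Fourier sums $b|_p$ do not converge to $b$ in $L^\infty$, contrary to \cite[Thm.~2]{vrid}.

The same function separates the two estimators. Take $n=m=1$, $A=0$, $B=b$ and
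\begin{equation}
x(t):=e^{\max(t,0)},\qquad u:=b\dot x. \label{traj}
\end{equation}
This is a trajectory of \eqref{ltp}, since $b^2=1$. For positive integers $N$ and $K$, record it on $[-1,K+1]$ and take
$$I=\{i/N:\ i=0,\dots,(K+1)N\}.$$
Theorem~5 of \cite{vrid} asserts that \eqref{allrows} on $[0,K+1]$ and $\operatorname{rank}\Phi=r$ imply $\|y-\hat\Theta\phi\|\le2\epsilon$ and $\|(\hat\Theta-\Theta^\circ)\phi\|\le4\epsilon$ at every sample time. Both conclusions fail.

\begin{proposition}\label{counter}
For the trajectory \eqref{traj}, let $0<\epsilon<\frac14$ and let $p$ be any order with $e\,\delta_p\le2\epsilon$. Then \eqref{allrows} holds at all real $t$. However, for every sufficiently large $N$, and then every sufficiently large $K$, one has $\operatorname{rank}\Phi=r$ and
$$|y(0)-\hat\Theta\phi(0)|=|(\hat\Theta-\Theta^\circ)\phi(0)|>4\epsilon .$$
\end{proposition}

\begin{proof}
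Since $x$ is positive and nondecreasing, almost everywhere on $W_t$ we have
$$|u|\le x(t)\le e\,x(t-1)\le e\,M(t).$$
Thus $\|(b-b|_p)u\|_{L^2(W_t)}\le e\,\delta_pM(t)$, which gives \eqref{allrows}.

For $\tau>0$ we have $z(\tau)=e^\tau(1,b(\tau))$. Consequently, on $[1,\infty)$, the continuous function $\phi$ is $1$-periodic and $\dot X_0=X_0$. The latter equality says that $y=\Theta'\phi$ there, where $\Theta'$ represents the model $\dot x=x$, that is, $\Theta'_0=[1\ 0]$ and $\Theta'_k=0$ for $k\ne0$.

The components of $\phi$ are linearly independent on $[1,2]$. Indeed, a linear relation between them reads
$$\int_{t-1}^t\big(P(\tau)+Q(\tau)b(\tau)\big)e^\tau d\tau=0,\qquad t\in[1,2],$$
where the coefficients of the trigonometric polynomials $P$ and $Q$ are those of the relation. Differentiating and using periodicity gives $P+Qb=0$ almost everywhere. So $P+Q$ and $P-Q$ each vanish on an interval, and $P=Q=0$.

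It follows that $\int_1^2\phi\phi^*dt$ is positive definite. By convergence of Riemann sums, so is
$$\Gamma:=\sum_{i=N+1}^{2N}\phi(i/N)\phi(i/N)^*$$
for all large $N$. Fix such an $N$. Periodicity gives $\Phi\Phi^*\succeq K\Gamma$, so $\operatorname{rank}\Phi=r$ and
$$\hat\Theta-\Theta'=\big[(Y-\Theta'\Phi)\Phi^*\big](\Phi\Phi^*)^{-1}.$$
Only the samples $t<1$ contribute to the bracket, so it does not depend on $K$. Hence $\hat\Theta\to\Theta'$ as $K\to\infty$.

Finally, $z=(1,0)$ almost everywhere on $W_0$. Therefore $y(0)=\Theta^\circ\phi(0)=0$ and $\Theta'\phi(0)=1$. The two errors in the statement are thus equal, and they tend to $1>4\epsilon$.
\end{proof}

\begin{remark}
If only the samples $t>1$ are kept, then for any $p$ and all large $N$ the data still have full rank, and both estimators return the wrong model $\Theta'$ with zero residual. So a small residual and full rank do not by themselves give accurate coefficients. A conditioning factor, as in \eqref{coef} and \eqref{coefls}, is needed.
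\end{remark}

\section{Conclusion}

The central strip approximation theorem follows from the identity \eqref{key}, the Cauchy--Schwarz inequality and Parseval's identity. For noise-free data and square-integrable coefficients of known period, the optimal normalized residual is at most the $L^2$ norm of the discarded Fourier tail, whatever the trajectory and the observation times. This bound holds at every observation time for the minimax estimator. For ordinary least squares on data of full rank, it holds in mean square and can fail at individual samples.

\begin{thebibliography}{99}

\bibitem{bittanti}
S.~Bittanti and P.~Colaneri, \emph{Periodic Systems: Filtering and Control}. Springer, 2009.

\bibitem{verhaegen}
M.~Verhaegen and X.~Yu, ``A class of subspace model identification algorithms to identify periodically and arbitrarily time-varying systems,'' \emph{Automatica}, vol.~31, 1995.

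\bibitem{uyanik}
\.I.~Uyan{\i}k, U.~Saranl{\i}, M.~M. Ankaral{\i}, N.~J. Cowan, and \"O.~Morg\"ul, ``Frequency-domain subspace identification of linear time-periodic (LTP) systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{yin}
M.~Yin, A.~Iannelli, and R.~S. Smith, ``Subspace identification of linear time-periodic systems with periodic inputs,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021.

\bibitem{vrid}
F.~Vernerey, P.~Riedinger, A.~Iannelli, and J.~Daafouz, ``A harmonic framework for the identification of linear time-periodic systems,'' arXiv:2309.16273, 2023.

\bibitem{blin}
N.~Blin, P.~Riedinger, J.~Daafouz, L.~Grimaud, and P.~Feyel, ``Necessary and sufficient conditions for harmonic control in continuous time,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022. arXiv:2101.02987.

\bibitem{shinbrot}
M.~Shinbrot, ``On the analysis of linear and nonlinear systems,'' \emph{Trans. ASME}, vol.~79, 1957.

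\bibitem{parikh}
A.~Parikh, R.~Kamalapurkar, and W.~E. Dixon, ``Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives,'' arXiv:1512.03464, 2015.

\bibitem{ungarala}
S.~Ungarala, K.~Miriyala, and T.~Co, ``On the estimation of time-varying parameters in continuous-time nonlinear systems,'' \emph{IFAC Proceedings Volumes}, 2013.

\bibitem{russo}
B.~P. Russo and M.~P. Laiu, ``Convergence of weak-SINDy surrogate models,'' arXiv:2209.15573, 2022.

\bibitem{jacobi}
C.~G.~J. Jacobi, ``De formatione et proprietatibus determinantium,'' \emph{J. Reine Angew. Math.}, vol.~22, pp.~285--318, 1841.

\bibitem{chan}
J.-K. Chan, ``A novel interpretation of least squares solution,'' \emph{Int. J. Math. Math. Sci.}, vol.~15, no.~1, pp.~41--46, 1992.

\end{thebibliography}

\end{document}
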